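# Feedback Capacity of Two-Relay and Symmetric Gaussian Diamond Networks with an Orthogonal Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is connected by bit-pipes to relays that share a multiple access channel (MAC) to a sink. We ask what the capacity becomes when the MAC output is fed back noiselessly to the relays. For two relays and a Gaussian MAC, it equals the cut-set bound for all powers and pipe rates. For $M$ relays with equal powers $P$, equal pipe rates $C$ and unit Gaussian noise, it equals
$$\min\Big\{MC,\ \operatorname{arcsinh}\Big(\tfrac M2\sqrt{P(1-e^{-2C})}\Big)\Big\}$$
nats until $C$ permits full cooperation. With three relays this can be smaller than the cut-set bound. The coding scheme reuses the dependence that the relays still have after the channel output is revealed, and it needs no feedback at the source. We also find the feedback capacity for the two-relay binary adder MAC.

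## I. Introduction

In a diamond network [1], a source reaches a sink through parallel relays. We consider the version in which the first hop consists of bit-pipes and the second hop is a MAC. Dependent inputs increase the rate of the MAC, but the dependence must be paid for on the pipes.

Traskov and Kramer [2] created dependence by Marton's coding. Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] added superposition coding and showed that the cut-set bound can be loose. The bounds in [4] give the capacity for the binary adder MAC and for part of the Gaussian parameter range. Later work treats more relays [5] and conferencing relays [6], [7]. For Gaussian MACs, these bounds again leave gaps.

It is observed in [4] that the upper bound there contains the dependence balance term of Hekstra and Willems [8]. That term was devised for channels with feedback, although the network of [4] has none. This suggests asking what the capacity is if the relays do see the past outputs. We are not aware of earlier work on this question.

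The closest results concern MACs with independent messages. Ozarow [9] found the feedback capacity region of the two-user Gaussian MAC. For $M$ users with equal powers, Kramer's code [10] (see also [11]) attains the sum capacity, as shown by Sula, Gastpar and Kramer [12]. These codes solve the diamond problem when the pipes are small, but they cannot exceed the MAC sum capacity as the pipes grow. Approximate results on feedback in general Gaussian networks appear in [13].

Our starting point is the identity
$$I(X_1X_2;Y)+I(X_1;X_2)=I(X_1;Y)+I(X_2;Y)+I(X_1;X_2|Y).\tag{1}$$
The left side is the total pipe rate that Marton's coding spends to deliver the rate $I(X_1X_2;Y)$. The last term is dependence that was paid for and is left over after transmission. We show that, for Gaussian inputs, feedback lets the next block inherit all of it, provided that the leftover correlation is weaker than the original one.

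Section II defines the model. Section III gives a coding theorem for general MACs, and Section IV gives upper bounds. Section V finds the feedback capacity of all two-relay Gaussian networks (Theorem 3) and all symmetric Gaussian networks (Theorem 5). For three or more unequal relays, our bounds meet on a parameter set with nonempty interior, and the general case remains open. Section VI treats the binary adder MAC.

## II. Preliminaries

### A. Notation

Logarithms are natural, except in Section VI and Appendix B, where rates are in bits. Subscripts index relays and arguments index time. We write $X_k^i=(X_k(1),\dots,X_k(i))$, $X=(X_1,\dots,X_M)$ and $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$. Underlined symbols are blocks of $n$ letters. Matrices are bold, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is total variation distance.

### B. Model

There are $M\ge2$ relays and a memoryless MAC $p(y|x)$. The message $W$ is uniform on $\lceil e^{nR}\rceil$ values. The source maps $W$ to indices $J_1,\dots,J_M$, where $J_k$ takes at most $e^{nC_k}$ values and $C_k>0$. At time $i\le n$, relay $k$ sends a function $X_k(i)$ of $(J_k,Y^{i-1})$. The sink estimates $W$ from $Y^n$.

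Let $C_{\rm fb}$ be the supremum of the rates $R$ at which the average error probability can be made to vanish. Let $C^\diamond$ be the capacity without feedback.

The Gaussian MAC is
$$Y=X_1+\dots+X_M+Z,\qquad Z\sim\mathcal N(0,1),$$
with the constraints $\frac1n\sum_i\mathbb E X_k(i)^2\le P_k$, where $P_k>0$. The network is *symmetric* if all $C_k=C$ and all $P_k=P$.

For the upper bounds, we also consider feedback to the source. Pipe $k$ then delivers a function $J_k(i)$ of $(W,Y^{i-1})$ just before time $i$, and the alphabet sizes of $J_k(1),\dots,J_k(n)$ have product at most $e^{nC_k}$.

## III. Lower Bound

A *test system* of length $B$ consists of random variables $V=(V_1^B,\dots,V_M^B)$ and maps
$$X_k(b)=x_{kb}(V_k^b,Y^{b-1}).$$
First $V$ is drawn, and then the MAC is used $B$ times. We allow two cases:

- All alphabets are finite.
- The MAC is real or complex Gaussian, $V$ is nonsingular Gaussian, the maps are linear, and $\sum_b\mathbb E|X_k(b)|^2\le BP_k$.

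In both cases the mutual informations below are finite.

**Theorem 1.** *If a test system satisfies*
$$BC_k\ \ge\ \sum_{b=1}^BI(V_k^b;Y(b)|Y^{b-1})+I(V_k^B;V_1^B\cdots V_{k-1}^B|Y^B)\tag{2}$$
*for every $k$, then $C_{\rm fb}\ge I(V;Y^B)/B$.*

*Remark 1.* For $B=1$, $M=2$ and $V=X$, the two rates in (2) add up to (1), and we obtain a point of the bound in [2]. We will use long test systems for which the last term of (2) stays bounded.

*Remark 2.* The proof combines superposition codebooks, Wyner–Ziv binning [14] with the feedback as side information, and the likelihood encoder method of Song, Cuff and Poor [15]. The idea of carrying correlation from one block to the next is used for MACs with feedback in [9] and [16].

*Proof.* Fix $\delta>0$, and order the pairs $s=(k,b)$ lexicographically. Define
$$V_s=V_k(b),\qquad A_s=V_k^{b-1},\qquad F_k=(V_1^B,\dots,V_{k-1}^B,Y^B),$$
$$r_s=I(V_s;F_k|A_s),\qquad r_s'=I(V_s;Y^{b-1}|A_s).$$
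We use $B$ blocks of length $n$. The letter $p$ denotes the law of $n$ independent copies of the test system.

*a) Codebook construction.* Choose a law $\mu_s$ and a map $\psi_s$ such that, for a seed $\xi\sim\mu_s$, the block $\psi_s(\underline a,\xi)$ has the law $p(\underline v_s|\underline a)$. Codebook $\mathcal B_s$ is an array of seeds $\xi_s(j,l)$, drawn independently from $\mu_s$, with
$$1\le j\le\lceil e^{n(r_s-r_s'+2\delta)}\rceil,\qquad 1\le l\le\lceil e^{n(r_s'-\delta)}\rceil .$$
Let $\mathcal B$ be the collection of all codebooks. Indices $(j_s,l_s)$, one pair for each $s$, determine codewords recursively by
$$\underline V_s=\psi_s(\underline A_s,\xi_s(j_s,l_s)).\tag{3}$$

*b) Encoding.* We first define a reference law $\mathsf P$. Draw $(\underline V,\underline Y^B)\sim p$. Then do the following independently for each $s$. Choose $(j_s,l_s)$ uniformly, draw the seed in that position from $\mu_s$ conditioned on (3), and draw the other seeds independently from $\mu_s$. Let $\mathcal H_s$ denote the codebooks and indices that precede $s$.

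The actual codebooks are those of step a). For each message, independently, draw the indices in order from the conditional laws $\mathsf P(j_s,l_s|\mathcal H_s,\mathcal B_s)$. These draws are part of the code. The source gives relay $k$ the indices $j_{(k,1)},\dots,j_{(k,B)}$ of the message.

*c) Relaying.* Before block $b$, relay $k$ has an estimate of $\underline A_s$ from its earlier decisions. It estimates $l_s$ by maximizing
$$p\big(\underline y^{b-1}\,\big|\,\underline a_s,\psi_s(\underline a_s,\xi_s(j_s,l))\big)$$
over $l$, and then applies $x_{kb}$ letter by letter. In the Gaussian case, it sends zeros from the moment its energy would exceed $nB(P_k+\delta)$.

*d) Decoding.* The sink chooses the message whose codewords maximize $p(\underline y^B|\underline v)$.

*e) Error analysis and rates.* Appendix A shows that the error probability vanishes with $\lceil e^{n(I(V;Y^B)-\delta)}\rceil$ messages.

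To compute the pipe rates, put $\Delta_b=I(V_k^b;F_k|Y^b)$. Expanding $I(V_k^b;F_k|Y^{b-1})$ in two ways gives
$$\Delta_{b-1}+r_s-r_s'=I(V_k^b;Y(b)|Y^{b-1})+\Delta_b .$$
Since $\Delta_0=0$, the sum of $r_s-r_s'$ over $b$ is the right side of (2). The pipe and power constraints are therefore exceeded by at most $O(\delta)$. Appending a fraction $O(\delta)$ of idle channel uses restores them. Now let $\delta\to0$. ∎

## IV. Upper Bounds

For finite-valued $T(i)$ and arbitrary $O(i)$, telescoping $H(T^i|O^i)$ gives
$$\sum_{i=1}^nH(T(i)|T^{i-1}O^{i-1})=H(T^n|O^n)+\sum_{i=1}^nI(T^i;O(i)|O^{i-1}).\tag{4}$$
This yields a dependence balance bound in the sense of [8].

**Theorem 2.** *Suppose $R$ is achievable, possibly with feedback to both the relays and the source. For every $\epsilon>0$ there is a Markov chain $Q-X-Y$ such that*
$$R-\epsilon\le I(X;Y|Q),\qquad I(X_{\mathcal S};Y|Q)\le\sum_{k\in\mathcal S}C_k\quad\text{for all }\mathcal S.\tag{5}$$
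*Here $X$ meets the power constraints, if any, and takes finitely many values for each value of $Q$.*

*Proof.* Let $\tau$ be a uniform time index. Set $Q=(\tau,Y^{\tau-1})$, $X=X(\tau)$ and $Y=Y(\tau)$. Given $Q$, the input is a function of $W$. Fano's inequality gives
$$n(R-\epsilon)\le I(W;Y^n)=nI(X;Y|Q).$$
Next apply (4) with $T(i)=J_{\mathcal S}(i)$ and $O(i)=Y(i)$. The left side is at most $n\sum_{k\in\mathcal S}C_k$. The right side is at least $nI(X_{\mathcal S};Y|Q)$, because $X_{\mathcal S}(i)$ is a function of $(J_{\mathcal S}^i,Y^{i-1})$. ∎

*Remark 3.* The cut-set bound follows from (5), since $I(X;Y|Q)\le I(X_{\mathcal S};Y|Q)+I(X;Y|X_{\mathcal S})$.

If only the source receives feedback, the bound of [4, Theorem 3] continues to hold. Such feedback is thus useless wherever that bound equals $C^\diamond$.

**Proposition 1.** *Let $M=2$, and let $R$ be achievable with feedback to the source only. For every $\epsilon>0$ there is an input law, meeting any power constraints, with the following property. For every channel $p(u|y)$ there is a chain $Q-X-Y-U$ with*
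$$R-\epsilon\le\min\left\{\begin{array}{l}C_1+C_2,\quad I(X;Y|Q),\\ C_1+I(X_2;Y|X_1Q),\quad C_2+I(X_1;Y|X_2Q),\\ C_1+C_2-I(X_1;X_2|Q)+I(X_1;X_2|UQ)\end{array}\right\}.$$

*Proof.* Pass each $Y(i)$ through $p(u|y)$ and set $Q=(\tau,U^{\tau-1})$. The first four bounds follow from (5), because replacing $Y^{i-1}$ by its degraded version $U^{i-1}$ cannot decrease these terms.

For the last bound, note that $Y(i)$ is independent of $W$ given $(J^i,Y^{i-1})$. Hence
$$\begin{aligned}I(W;J^nY^n)&\le\sum_iH(J(i)|J^{i-1}Y^{i-1})\le\sum_iH(J(i)|J^{i-1}U^{i-1})\\&=H(J^n|U^n)+nI(X;U|Q),\end{aligned}$$
where the equality is (4). Now $X_k(i)$ is a function of $J_k^i$ alone, so (4) also gives
$$H(J_k^n|U^n)\le nC_k-nI(X_k;U|Q).$$
Subadditivity of entropy, Fano's inequality and the conditional form of (1) finish the proof. ∎

## V. The Gaussian MAC

### A. Reusing the residual dependence

We regard two real channel uses as one complex use, scaled so that the noise is $\mathcal{CN}(0,1)$ and the powers remain $P_k$. All rates per use then double.

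For $X\sim\mathcal{CN}(0,\mathbf K)$, define
$$\sigma^2=1+\mathbf 1^T\mathbf K\mathbf 1,\qquad a=\mathbf K\mathbf 1/\sigma,\qquad \mathbf K'=\mathbf K-aa^*.\tag{6}$$
Thus $\sigma^2$ is the variance of $Y$, and $\mathbf K'$ is the covariance of $X$ given $Y$.

**Lemma 1.** *Let $\mathbf K\succ0$ have diagonal entries $P_k$. Suppose that*
$$\mathbf K'=\boldsymbol\Lambda\mathbf K\boldsymbol\Lambda^*+\mathbf D\tag{7}$$
*for diagonal matrices $\boldsymbol\Lambda$ and $\mathbf D\succ0$. If $C_k\ge\frac12\log(P_k/K'_{kk})$ for all $k$, then $C_{\rm fb}\ge\log\sigma$.*

*Proof.* We build a test system backward in time. Take independent variables
$$X(B+1)\sim\mathcal{CN}(0,\mathbf K),\qquad G(b)\sim\mathcal{CN}(0,1),\qquad N(b)\sim\mathcal{CN}(0,\mathbf D).$$
For $b=B,\dots,1$, set
$$E(b)=\boldsymbol\Lambda X(b+1)+N(b),\qquad X(b)=aG(b)+E(b),\qquad Y(b)=\sigma G(b).\tag{8}$$
By (6), (7) and induction, each pair $(X(b),Y(b))$ has the law of $(X,Y)$.

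We next read (8) forward in time. The variable $Z(b)=Y(b)-\mathbf 1^TX(b)$ is $\mathcal{CN}(0,1)$ and independent of $X(b)$. The pair $(Z(b),X(b))$ is independent of $(G^{b-1},N^{b-1})$. So $Z(b)$ is independent of $(X^b,Y^{b-1})$.

Similarly, linear regression gives
$$X(b+1)=\boldsymbol\Gamma E(b)+\tilde N(b)$$
with $\tilde N(b)$ independent of $E(b)$. The pair $(\tilde N(b),E(b))$ is independent of $(G^b,N^{b-1})$. So $\tilde N(b)$ is independent of $(X^b,Y^b)$. Its covariance is $(\mathbf K^{-1}+\boldsymbol\Lambda^*\mathbf D^{-1}\boldsymbol\Lambda)^{-1}\succ0$.

It follows that $X(1),Z(1),\tilde N(1),Z(2),\tilde N(2),\dots$ are mutually independent. Define
$$V(1)=X(1),\qquad V(b+1)=\boldsymbol\Gamma V(b)+\tilde N(b).$$
This process is nonsingular Gaussian and independent of the noise $Z^B$. Moreover,
$$V(b+1)-X(b+1)=\boldsymbol\Gamma\big(V(b)-X(b)+aG(b)\big),$$
so $V(b)-X(b)$ is a linear function of $Y^{b-1}$. We therefore have a test system. Given $Y^{b-1}$, the sequences $V_k^b$ and $X_k^b$ determine each other.

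It remains to evaluate Theorem 1. The outputs are independent, so
$$I(V;Y^B)=h(Y^B)-h(Z^B)=B\log\sigma^2.$$
Because $\boldsymbol\Lambda$ is diagonal, $(X_k^{b-1},Y^{b-1})$ is a function of $X_k(b)$ and $(G^{b-1},N^{b-1})$. Hence
$$I(V_k^b;Y(b)|Y^{b-1})=I(X_k(b);Y(b))=\log(P_k/K'_{kk}).$$
Finally, $X(B+1)$ is independent of $Y^B$. Given $Y^B$, each $X_k^B$ is produced from $X_k(B+1)$ with its own noise, and these noises are independent because $\mathbf D$ is diagonal. By data processing, the last term of (2) is at most $I(X_k;X_1\cdots X_{k-1})$. This is finite and does not depend on $B$.

Thus $\log\sigma$ is achievable per real use with pipe rates $C_k+O(1/B)$. Append idle uses and let $B\to\infty$. ∎

*Remark 4.* In this scheme the source selects a trajectory of the Gauss–Markov process $V$. Relay $k$ recovers its component with the help of the feedback and sends the sink's prediction error for it. Equation (7) with $\mathbf D=0$ is the Riccati equation of the linear feedback codes in [9]–[11]. With $\boldsymbol\Lambda=0$, it says that the inputs are independent given $Y$, and Marton's coding suffices.

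### B. Two relays

Define
$$c_0(\rho)=\tfrac12\log\big(1+P_1+P_2+2\rho\sqrt{P_1P_2}\big),\qquad c_k(\rho)=\tfrac12\log\big(1+P_k(1-\rho^2)\big),\quad k=1,2.$$
For real Gaussian inputs with correlation $\rho$, the quantities $c_0,c_1,c_2$ are $I(X;Y)$, $I(X_1;Y|X_2)$ and $I(X_2;Y|X_1)$.

Ozarow's theorem [9] states that the feedback capacity region for independent messages is the union, over $\rho\in[0,1]$, of the regions
$$R_1\le c_1(\rho),\qquad R_2\le c_2(\rho),\qquad R_1+R_2\le c_0(\rho).$$

**Theorem 3.** *For two relays and a Gaussian MAC, and for all $C_1,C_2,P_1,P_2$,*
$$C_{\rm fb}=\max_{0\le\rho\le1}\min\{C_1+C_2,\ C_1+c_2(\rho),\ C_2+c_1(\rho),\ c_0(\rho)\}.\tag{9}$$

*Proof.* The right side is the cut-set bound, so the converse follows from Remark 3 and the maximum entropy property of Gaussian laws. Let $R$ be its value, and let $\rho$ be the smallest maximizer.

Suppose first that $c_0\le c_1+c_2$ at $\rho$. Then $\min(C_1,c_1)+\min(C_2,c_2)\ge R$. Split the message into parts with rates $R_k\le\min(C_k,c_k)$ and sum $R\le c_0$. Ozarow's theorem applies.

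Suppose now that $c_0>c_1+c_2$, which forces $\rho>0$. The first three terms in (9) are non-increasing in $\rho$, so minimality of $\rho$ gives $R=c_0$. Consequently
$$C_1\ge c_0-c_2=I(X_1;Y),\qquad C_2\ge c_0-c_1=I(X_2;Y).\tag{10}$$
If $\rho=1$, each pipe can carry the whole message, and coherent transmission achieves $R$.

If $\rho<1$, let $\mathbf K$ be the input covariance and let $\rho'$ be the correlation coefficient of $\mathbf K'$. By (1),
$$\tfrac12\log\frac{1-\rho'^2}{1-\rho^2}=I(X_1;X_2)-I(X_1;X_2|Y)=c_0-c_1-c_2>0 .$$
Hence $|\rho'|<\rho$. Choose $\beta_1,\beta_2\in(-1,1)$ with $\beta_1\beta_2=\rho'/\rho$, and put $\Lambda_{kk}=\beta_k\sqrt{K'_{kk}/P_k}$. Then (7) holds with $D_{kk}=(1-\beta_k^2)K'_{kk}>0$. The pipe conditions of Lemma 1 are (10), and $\log\sigma=R$. ∎

*Remark 5.* Consider a symmetric network, and define
$$\rho^\star=\sqrt{1+\frac1{4P^2}}-\frac1{2P},\qquad C^\star=\frac14\log\frac{1+2P(1+\rho^\star)}{1-\rho^{\star2}}.$$
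For $\frac14\log(1+2P)<C\le C^\star$, [4, Theorem 5] gives $C^\diamond=c_0(\rho)$, where $\rho\in(0,\rho^\star]$ makes (1) equal to $2C$. The term $I(X_1;X_2|Y)$ vanishes only at $\rho^\star$.

For $C<C^\star$ in this range, the first three terms of (9) therefore exceed $c_0(\rho)$, and increasing $\rho$ shows that $C_{\rm fb}>C^\diamond$. At $C^\star$ the two capacities agree. For example, with $P=1$ and $C=1/2$ bit, feedback raises the capacity from $0.9276$ to $0.9500$ bits. By Proposition 1, feedback to the source alone gives no gain here.

### C. Any number of relays

Define
$$a_k=\sqrt{P_k(1-e^{-2C_k})},\qquad R^\star=\operatorname{arcsinh}\Big(\frac12\sum_{k=1}^Ma_k\Big).$$

**Theorem 4.** *For a Gaussian MAC, $C_{\rm fb}\le R^\star$. Equality holds if there are complex numbers $\lambda_k$ with $|\lambda_k|<e^{-C_k}$ and*
$$P_j+\sum_{k\ne j}\frac{a_ja_k}{1-\lambda_j\bar\lambda_k}=e^{R^\star}a_j,\qquad j=1,\dots,M.\tag{11}$$

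The converse maps the output to a Gaussian variable, as in Talagrand's proof of his transportation inequality [17]. Transport under a mutual information constraint was applied to relay channels in [18]. The bound $T'\le1$ below is a one-dimensional case of an estimate of Bakry and Ledoux [19].

*Proof.* Take $(Q,X,Y)$ from Theorem 2 and put $S=\sum_kX_k$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For each value of $Q$, let $f$ and $F$ be the conditional density and distribution function of $Y$. Set $T=\Phi^{-1}\circ F$. Then $G=T(Y)$ is standard normal and independent of $Q$.

The function $\varphi\circ\Phi^{-1}$ is concave, since its second derivative is $-1/(\varphi\circ\Phi^{-1})$. Jensen's inequality gives
$$f(y)=\mathbb E[\varphi(y-S)|Q]\le\varphi\big(\Phi^{-1}(\mathbb E[\Phi(y-S)|Q])\big)=\varphi(T(y)).$$
Thus $T'=f/\varphi(T)\le1$. The variable $L=-\log T'(Y)$ is nonnegative, and
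$$\mathbb EL=h(Y|Q)-h(G)=I(X;Y|Q).$$

Given $Q$, the sum $S$ takes finitely many values, so $T$ is smooth and $T(y)-y$ is bounded. Gaussian integration by parts, conditionally on $Q$ and on $(Q,S)$ respectively, gives
$$\mathbb E[YG]=\mathbb E[G\,T^{-1}(G)]=\mathbb Ee^{L},\qquad \mathbb E[ZG]=\mathbb E[Z\,T(S+Z)]=\mathbb Ee^{-L}.$$
Subtract these identities and use the convexity of $\sinh$ on $[0,\infty)$:
$$\sum_k\mathbb E[X_kG]=2\,\mathbb E\sinh L\ge2\sinh I(X;Y|Q).\tag{12}$$
On the other hand, (5) and linear estimation of $G$ from $X_k$ give
$$C_k\ge I(X_k;G|Q)=I(X_kQ;G)\ge I(X_k;G)\ge-\tfrac12\log\Big(1-\frac{\mathbb E[X_kG]^2}{P_k}\Big).$$
So $\mathbb E[X_kG]\le a_k$, and (12) proves the upper bound.

Now assume (11). Let $a=(a_k)$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_k)$. Define $\mathbf K$ by
$$K_{kk}=P_k,\qquad K_{jk}=\frac{a_ja_k}{1-\lambda_j\bar\lambda_k}\quad(j\ne k).$$
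Then $\mathbf K=aa^T+\boldsymbol\Lambda\mathbf K\boldsymbol\Lambda^*+\mathbf D$, where $\mathbf D$ is diagonal with entries $P_k(e^{-2C_k}-|\lambda_k|^2)>0$. Iterating this identity shows that $\mathbf K\succeq\mathbf D\succ0$.

Equation (11) says that $\mathbf K\mathbf 1=e^{R^\star}a$. Hence
$$1+\mathbf 1^T\mathbf K\mathbf 1=1+2e^{R^\star}\sinh R^\star=e^{2R^\star}.$$
So $\sigma=e^{R^\star}$, the vector $a$ agrees with (6), and (7) holds. Since $K'_{kk}=P_ke^{-2C_k}$, Lemma 1 gives $C_{\rm fb}\ge R^\star$. ∎

**Theorem 5.** *Consider a symmetric Gaussian network with $M\ge2$ relays. If $C<\frac12\log(1+M^2P)$, then*
$$C_{\rm fb}=\min\Big\{MC,\ \operatorname{arcsinh}\Big(\frac M2\sqrt{P(1-e^{-2C})}\Big)\Big\}.\tag{13}$$
*Otherwise, $C_{\rm fb}=\frac12\log(1+M^2P)$.*

*Proof.* In the second case every relay can be given the whole message, and coherent transmission meets the cut-set bound.

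In the first case the converse follows from Theorems 2 and 4. The hypothesis is equivalent to $R^\star>C$, because $4\sinh^2C=(e^{2C}-1)(1-e^{-2C})$. It therefore suffices to achieve every $R$ with $C<R<\min(MC,R^\star)$. Given such an $R$, lower the power until $R^\star=R$.

Put $\kappa=1-e^{-2C}$. We have $a_k^2=P\kappa$ and $a_k=(2/M)\sinh R$, so (11) becomes
$$\frac1\kappa+\sum_{k\ne j}\frac1{1-\lambda_j\bar\lambda_k}=\frac M{1-e^{-2R}}.\tag{14}$$
For $0\le t<e^{-2C}$, consider the two choices $\lambda_k=\sqrt t$ and $\lambda_k=\sqrt t\,e^{2\pi\mathrm ik/M}$. The second uses the Fourier phases of [10]. For every $j$, the left side of (14) equals, respectively,
$$\frac1\kappa+\frac{M-1}{1-t}\qquad\text{and}\qquad\frac1\kappa-\frac1{1-t}+\frac M{1-t^M}.$$
These continuous functions agree at $t=0$. As $t\to e^{-2C}$, they tend to
$$\frac M{1-e^{-2C}}\qquad\text{and}\qquad\frac M{1-e^{-2MC}}.$$
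The right side of (14) lies strictly between these limits, because $C<R<MC$. One of the two choices therefore solves (14), and Theorem 4 applies. ∎

*Remark 6.* The converses rest on Theorem 2. The capacities in Theorems 3 and 5 are thus unchanged if the source also receives feedback.

*Remark 7.* The cut-set bound need not be achievable for $M=3$. Let $C=0.72P$ and $P\to0$. Then (13) is $1.8P+o(P)$. For Gaussian inputs with pairwise correlation $1/4$, the cuts through $0,1,2,3$ pipes have the values $2.25P$, $1.845P$, $1.89P$ and $2.16P$, up to $o(P)$.

*Remark 8.* For $M\ge3$, Theorem 4 gives the capacity on an open set of parameters $(C_k,P_k)_{k\le M}$. To see this, choose any $a_k>0$. Since $\sum_ka_k<e^{R^\star}$, all sufficiently small $\lambda_k>0$ satisfy
$$\sum_{k=1}^M\frac{a_k}{1-\lambda_j\lambda_k}<e^{R^\star}\quad\text{for every }j.$$
Define $P_j$ by (11), and define $C_j$ by $e^{-2C_j}=1-a_j^2/P_j$. The last display gives $e^{-2C_j}>\lambda_j^2$.

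For fixed $a$, the Jacobian of $(P_j)$ with respect to $(\log\lambda_k)$ is $-\sum_{j<k}w_{jk}(e_j+e_k)(e_j+e_k)^T$, where the $e_j$ are the unit vectors and all $w_{jk}>0$. This matrix is nonsingular for $M\ge3$. The inverse function theorem proves the claim.

## VI. The Binary Adder Channel

Let $X_1,X_2\in\{0,1\}$ and $Y=X_1+X_2$. Feedback now reveals each relay's input to the other, and a variant of the Cover–Leung scheme [20] is optimal.

**Theorem 6.** *For the binary adder MAC,*
$$C_{\rm fb}=\max\min\{H(Y),\ H(X_1X_2|U)\},\tag{15}$$
*where the maximum is over $p(u,x_1,x_2)$ with $|\mathcal U|\le5$ and $H(X_k|U)\le C_k$ for $k=1,2$.*

*Proof.* For the converse, put $U=(\tau,X^{\tau-1})$. We have $H(Y^n)\le nH(Y)$ and $H(Y^n)\le H(X^n)=nH(X|U)$. Identity (4) with $T(i)=J_k(i)$ and $O(i)=X(i)$ gives $H(X_k|U)\le C_k$. Fano's inequality then yields (15). The support lemma [21, Appendix C] preserves $p(y)$ and the three conditional entropies with five values of $U$.

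For achievability, use $B$ blocks and messages $w_1,\dots,w_{B-1}$ of rate $R$, with $w_0=w_B=1$. In block $b$, generate a codeword $\underline u(w_{b-1})$ from $p(u)$ for each $w_{b-1}$. Superimpose pairs $\underline x(w_{b-1},w_b)$ drawn from $p(x_1,x_2|u)$.

Both relays know $w_{b-1}$. The source gives relay $k$ the position of $\underline x_k$ in the conditionally typical set given $\underline u$, which is possible if $C_k>H(X_k|U)$. After the block, the relays know both inputs and recover $w_b$ if $R<H(X|U)$.

The sink decodes backward. Given $w_b$, a wrong $w_{b-1}$ produces an independent sum sequence with letters drawn from $p(y)$, so $R<H(Y)$ suffices. Letting $B\to\infty$ and using idle time for the boundary cases proves (15). ∎

For symmetric networks, (15) can be evaluated explicitly. Let $h_2$ be the binary entropy function, with $h_2^{-1}$ taking values in $[0,\frac12]$. For $\frac13\le p<\frac12$, define a pmf $q$ on $\{0,1\}^2$ by
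$$q_{01}=q_{10}=\frac p2,\qquad q_{11}=(1-p)\,h_2^{-1}\Big(\frac{1-2p}{1-p}\Big),\qquad q_{00}=1-p-q_{11}.$$
Its joint and marginal entropies are
$$R(p)=1+h_2(p)-p,\qquad C(p)=h_2(q_{01}+q_{11}).$$
The ratio $q_{01}/\sqrt{q_{00}q_{11}}$ increases with $p$. It equals one at $p_0\approx0.3624$, where $q$ is a product pmf. The following is proved in Appendix B.

**Corollary 1.** *For the binary adder MAC with $C_1=C_2=C$,*
$$C_{\rm fb}=\begin{cases}2C,&C\le C(p_0)\approx0.7911,\\ R(p),&C=C(p),\quad \frac13<p<p_0,\\ \log_23,&C\ge C(\frac13)\approx0.7951.\end{cases}$$

*Remark 9.* By continuity, these cases cover all $C$. The first threshold is Willems' symmetric feedback rate for independent messages [22]. Between the thresholds, the capacity is strictly below the cut-set bound $\min(2C,\log_23)$. Without feedback, the corresponding thresholds are $3/4$ and $5/6$ [4, Theorem 8].

## VII. Conclusion

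Noiseless feedback to the relays allows dependence to be reused from block to block. This gives the exact feedback capacity of two-relay and of symmetric Gaussian diamond networks with bit-pipes, at every pipe rate and power. For two relays the capacity is the cut-set bound, so any better converse for the Gaussian network without feedback must use the absence of feedback. We have not determined the capacity of general asymmetric networks with three or more relays.

## Appendix A: Error Analysis for Theorem 1

We use Shannon's random coding bound [23]. If $m$ competing codewords are drawn independently from the input law, then for every $\gamma>0$ maximum likelihood decoding fails with probability at most
$$\Pr(\imath\le\log m+\gamma)+e^{-\gamma},\tag{16}$$
where $\imath$ is the information density of the true input and the output.

*1) Under $\mathsf P$, each codebook is almost independent of the outputs and of the earlier choices.* This is the usual soft covering argument. Fix $s=(k,b)$. The codebook has $m\ge e^{n(r_s+\delta)}$ seeds. Define
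$$\imath(\xi)=\log\frac{p(\underline f_k|\underline a_s,\psi_s(\underline a_s,\xi))}{p(\underline f_k|\underline a_s)}.$$
Under $\mathsf P$, the codebook has its actual product law $\pi_s$, and the codebook, its indices and $\underline A_s$ are independent. So the law of $(\mathcal B_s,\underline A_s,\underline F_k)$ has the density $m^{-1}\sum_{\xi\in\mathcal B_s}e^{\imath(\xi)}$ with respect to $\pi_s\times p(\underline a_s,\underline f_k)$.

Under the latter law, the summands are conditionally independent with mean one, given $(\underline a_s,\underline f_k)$. The part of the density with $\imath\le n(r_s+\delta/2)$ has conditional variance at most $e^{-n\delta/2}$. The mean of the remaining part is the probability that $\imath>n(r_s+\delta/2)$ for the selected seed under $\mathsf P$. This vanishes by the law of large numbers. The density therefore tends to one in $L^1$.

The history $\mathcal H_s$ is generated from $(\underline A_s,\underline F_k)$ with independent randomness, and $\underline F_k$ includes $\underline Y^B$. Hence, for all $s$,
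$$\|\mathsf P_{\mathcal B_s\mathcal H_s\underline Y^B}-\pi_s\times\mathsf P_{\mathcal H_s\underline Y^B}\|\le\epsilon_n,\qquad\epsilon_n\to0.\tag{17}$$
With $\pi=\prod_s\pi_s$, induction on $s$ gives
$$\|\mathsf P_{\mathcal B\underline Y^B}-\pi\times p(\underline y^B)\|\le MB\epsilon_n.\tag{18}$$

*2) The code is close to the reference law.* Let $\tilde{\mathsf P}$ be the law of the actual codebooks, the indices of the transmitted message, and the outputs, when the relays are told the true $l_s$ and have no energy limit.

Both $\mathsf P$ and $\tilde{\mathsf P}$ can be generated by drawing, for each $s$ in turn, a codebook and then its indices, and finally drawing the outputs from $p(\underline y^B|\underline v)$. They differ only in the codebook draws, which use $\mathsf P(\mathcal B_s|\mathcal H_s)$ and $\pi_s$ respectively. Replacing these one at a time and applying (17) gives
$$\|\mathsf P-\tilde{\mathsf P}\|\le MB\epsilon_n.\tag{19}$$

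*3) The relays succeed.* Under $\mathsf P$, the true codeword has at most $e^{n(r_s'-\delta)}$ competitors with the same $j_s$. Given $\underline A_s$, they are independent draws from $p(\underline v_s|\underline a_s)$, and they are independent of the true codeword and the outputs. The relevant information density, divided by $n$, converges in probability to $r_s'$.

By (16) with $\gamma=n\delta/2$, the probability of a first relay error vanishes. The probability of reaching the energy limit vanishes by the law of large numbers. By (19), both statements also hold under $\tilde{\mathsf P}$. Outside these events, the actual transmission coincides with the one that defines $\tilde{\mathsf P}$.

*4) The sink succeeds.* Given $\mathcal B$, the index tuples of the messages form an ordinary random code for the channel $p(\underline y^B|\underline v)$. Its information density is
$$\log\frac{p(\underline Y^B|\underline V)}{p(\underline Y^B)}-\log\frac{\tilde p(\underline Y^B|\mathcal B)}{p(\underline Y^B)},\tag{20}$$
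where $\tilde p$ is the output density under $\tilde{\mathsf P}$. The first term, divided by $n$, converges in probability to $I(V;Y^B)$ under $\mathsf P$, and hence under $\tilde{\mathsf P}$.

Let $\mathcal E$ be the event $\tilde p(\underline Y^B|\mathcal B)>2p(\underline Y^B)$. Then $(\pi\times p)(\mathcal E)\le\tilde{\mathsf P}(\mathcal E)/2$. Together with (18) and (19), this gives $\tilde{\mathsf P}(\mathcal E)\le4MB\epsilon_n$.

So (20) exceeds $n(I(V;Y^B)-\delta/4)$ with probability tending to one. By (16) with $\gamma=n\delta/2$, the error probability averaged over codes vanishes. Some deterministic code does at least as well. ∎

## Appendix B: Proof of Corollary 1

Let $U$ be a uniform bit, and let $X_k=U\oplus N_k$ with $(N_1,N_2)\sim q$ independent of $U$. Then $H(Y)=H(X|U)=R(p)$ and $H(X_k|U)=C(p)$. This proves achievability at $C=C(p)$. Since $R(p_0)=2C(p_0)$ and $R(\frac13)=\log_23$, the first and third cases follow from idle time, monotonicity in $C$ and the cut-set bound.

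For the converse in the second case, fix $\frac13<p<p_0$. Define $t\in(0,1)$, $\theta>0$ and $\nu$ by
$$t=\frac{q_{01}}{\sqrt{q_{00}q_{11}}},\qquad e^{2\theta}=\frac{q_{00}+q_{01}}{q_{11}+q_{01}},\qquad e^{2\nu\theta}=\frac{q_{00}}{q_{11}}.$$
Then $q_{00}:q_{01}:q_{11}=e^{\nu\theta}:t:e^{-\nu\theta}$. The definition of $\theta$ becomes $\sinh((\nu-1)\theta)=t\sinh\theta$, so $1<\nu<2$.

For any pmf on $\{0,1\}^2$ with marginals $f$ and $g$, Jensen's inequality gives
$$H(X)-\frac\nu2\big(H(X_1)+H(X_2)\big)+\Pr(X_1\ne X_2)\log t\ \le\ \log\sum_{x_1,x_2}\big(f(x_1)g(x_2)\big)^{\nu/2}t^{x_1\oplus x_2},\tag{21}$$
with equality for $q$. The kernel $t^{x_1\oplus x_2}$ is positive definite. By the Cauchy–Schwarz inequality, the sum is therefore maximized with $f=g$.

Writing $f(0)/f(1)=e^{2s}$, the sum is
$$\frac{2\cosh\nu s+2t}{(2\cosh s)^\nu}.$$
This is even in $s$, and its derivative has the sign of $\sinh((\nu-1)s)-t\sinh s$. The ratio $\sinh((\nu-1)s)/\sinh s$ decreases for $s>0$, so the maximum is at $s=\theta$. Thus $q$ maximizes the left side of (21).

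Now take any pmf admissible in (15) with $C=C(p)$, and put $p'=\Pr(X_1\ne X_2)$. Averaging (21) over $U$ gives
$$H(X|U)\le R(p)+(p-p')\log t.$$
If $p'\le p$, this is at most $R(p)$. If $p'>p$, then $H(Y)\le1+h_2(p')-p'\le R(p)$, because $1+h_2(x)-x$ decreases for $x\ge\frac13$. In both cases the minimum in (15) is at most $R(p)$. ∎
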